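# Cutoff and Revivals for Kinetic Diffusions and Observed-Endpoint Schrödinger Bridges on Unitary Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinetic generative models on Lie groups use a reference process with an Ornstein–Uhlenbeck velocity in the Lie algebra. Its transition kernel is explicit on tori, but no such formula is available on non-Abelian groups. We determine how this process reaches equilibrium on $U(n)$ as $n\to\infty$, for every friction $\gamma>0$. Let $\lambda$ be the smallest real part of a zero of the Bessel function $z\mapsto I_{-1-z/\gamma}(2/\gamma)$. The full state has a total variation cutoff at time $\log n/\min(\lambda,2\gamma)$. When only the group coordinate is observed, we compute its distance to Haar measure, up to $o(1)$, at all horizons of order $\log n$. This coordinate becomes permanently mixed at time $\log n/\lambda$. On an interval of frictions it is already Haar distributed at about half that time, and then unmixes and remixes an unbounded number of times. The same distances determine when an observed-endpoint Schrödinger bridge coincides with the time-reversed diffusion model. The main step is a dimension-free principle showing that the Fisher information of the process is controlled by finitely many trace moments.

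**Keywords:** Schrödinger bridge, Lie group, kinetic Langevin dynamics, cutoff, Fisher information, free probability

## 1 Introduction

A generative model on a Lie group can keep its noise and its controls in one fixed vector space by using the reference process
$$
dg_t=g_t\xi_t\,dt,\qquad d\xi_t=-\gamma\xi_t\,dt+\sqrt{2\gamma}\,d\mathbf W_t. \tag{1.1}
$$
Zhu et al. [24] noise data with (1.1) and learn the time reversal. Zhang, Zhao and Ma [23] take its path law $Q$ as the reference in the observed-endpoint Schrödinger problem
$$
P^{\rm SB}=\operatorname*{argmin}\bigl\{\mathrm{KL}(P\|Q):(\mathcal O_0)_\#P_0=\rho_0,\ (\mathcal O_T)_\#P_T=\rho_T\bigr\}, \tag{1.2}
$$
where the observation maps may leave the velocities latent.

Both constructions depend on how much one endpoint of $Q$ remembers about the other. On a torus this can be read from a wrapped Gaussian kernel. On non-Abelian groups no such kernel is available, and [23] leaves the behavior in high dimension open. Three questions arise. How long must the horizon be? Does the answer depend on which variables are observed? When does the bridge differ from a diffusion model?

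**Contributions.** We answer these questions on $U(n)$.

1. **Full-state cutoff.** For every friction, the pair $(g_t,\xi_t)$ has a total variation cutoff at an explicit time. At large friction the last obstruction to mixing is the trace of $g_t$. At small friction it is the overlap between the left and right momenta.
2. **The observed endpoint law.** We find the total variation profile of $g_T$ alone. At small friction this coordinate mixes long before the full state. Just below a critical friction, its distance to Haar measure oscillates between $0$ and $1$.
3. **The bridge horizon.** The prior-to-data bridge agrees with the reversed diffusion, uniformly over data laws, exactly when the corresponding distance to equilibrium vanishes.

## 2 Related Work

**Kinetic dynamics and Schrödinger bridges.** Kong and Tao [14] proved exponential Wasserstein convergence of kinetic Langevin dynamics on compact Lie groups. Their theorem allows a potential, but does not identify the mixing time in high dimension. Chiarini et al. [3] proved turnpike estimates for the Euclidean kinetic Schrödinger problem. Mulcahy [19] compared large-temperature bridges with denoising diffusions. The formulation (1.2) on Lie groups is taken from [23].

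**Cutoff.** The closest result is Méliot's cutoff theorem for Brownian motion on classical compact groups and symmetric spaces [18]. It uses the explicit character expansion of the heat kernel. Salez [22] treats non-negatively curved diffusions, and Lee, Ramil and Seo [16] treat underdamped Langevin dynamics at small temperature. None of these covers (1.1), which is degenerate, non-reversible and non-Gaussian. Cotler et al. [4] observed that evolution under a constant GUE Hamiltonian can match low Haar moments at intermediate times and then lose them. Our revivals are a related effect for the entire law.

**Random matrix tools.** The limiting equation for the mean trace is Kraichnan's [15]. Its solution for exponential covariance goes back to Frisch and Bourret [8], and Guionnet and Mazza [11] relate growth rates in the real-coupling version to Bessel zeros. We claim no novelty for that computation. We also use asymptotic freeness [25], a Bismut-type argument as in [10], the polynomial method of [2], and results of Meckes and Meckes [17]. The identities in Appendix B.2 are approximate versions of the Cuntz-type relations familiar from free probability and large-$n$ matrix mechanics [12].

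**Position of this work.** Trace moments readily give lower bounds on mixing. Our contribution is the converse for (1.1): finitely many of them determine the total variation distance in dimension of order $n^2$.

## 3 Methodology

This section states the results. Auxiliary estimates are in Appendix A, and the proofs are in Appendix B.

### 3.1 Reference process and relaxation rate

Write $\xi=ix$ with $x$ Hermitian, and give Hermitian matrices the inner product $n\operatorname{tr}(AB)$. Their standard Gaussian law $\varphi$ is then the GUE with limiting spectrum $[-2,2]$. The process $X_t=(g_t,x_t)$ solves
$$
dg_t=ig_tx_t\,dt,\qquad dx_t=-\gamma x_t\,dt+\sqrt{2\gamma}\,dW_t. \tag{3.1}
$$
We fix $\gamma>0$ and start from $g_0=I$ with latent velocity $x_0\sim\varphi$. By left invariance, any other initial position gives the same distances to equilibrium.

| Symbol | Meaning |
|---|---|
| $\tau=n^{-1}\operatorname{tr}$ | Normalized trace |
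| $\nu$, $\ \pi=\nu\otimes\varphi$ | Haar measure and the invariant law |
| $\mu_t$, $\ \nu_t$ | Laws of $X_t$ and of $g_t$ |
| $d_{\rm full}(t)$, $\ d_{\rm obs}(t)$ | $\mathrm{TV}(\mu_t,\pi)$ and $\mathrm{TV}(\nu_t,\nu)$ |
| $m_k(t)$, $\ m=m_1$ | $\lim_{n\to\infty}\mathbb E\,\tau(g_t^k)$ |

The limits $m_k(t)$ exist by Lemma A.2. They are real because $(g,x)\mapsto(\bar g,-\bar x)$ preserves $\mu_t$. Let $I_s$ be the modified Bessel function and define
$$
\mathcal Z=\{z\in\mathbb C:I_{-1-z/\gamma}(2/\gamma)=0\},\qquad \lambda=\min_{z\in\mathcal Z}\operatorname{Re}z,\qquad \kappa=\min(\lambda,2\gamma).
$$
Call $z\in\mathcal Z$ *leading* if $\operatorname{Re}z=\lambda$.

**Lemma 3.1 (Relaxation rate).**

**(a)** The minimum $\lambda$ exists and is positive, and $\lambda/\gamma\to\infty$ as $\gamma\to0$.

**(b)** The Laplace transform of $m$ is $\widehat m(s)=I_{s/\gamma}(2/\gamma)/I_{s/\gamma-1}(2/\gamma)$. Moreover,
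$$m(t)=t^de^{-\lambda t}(\Theta(t)+o(1)),$$
where $d\ge0$ is an integer and $\Theta$ is a nonzero real finite trigonometric sum. If no leading zero is real, then $\Theta$ has mean zero.

**(c)** There is $\gamma_c>0$ such that $\mathcal Z$ meets $(0,\gamma)$ exactly when $\gamma\ge\gamma_c$. For these frictions, $m(t)\ge e^{-\lambda t}$ for all $t$.

**(d)** There is $\gamma_0<\gamma_c$ such that no leading zero is real when $\gamma\in(\gamma_0,\gamma_c)$.

Numerically, $\gamma_c\approx1.577$ and $\lambda(\gamma_c)\approx1.100$. These values are not used in the proofs.

### 3.2 Cutoff for the full state

**Theorem 3.2 (Full-state cutoff).** For every $\gamma>0$ and $\varepsilon\in(0,1)$,
$$
d_{\rm full}\Bigl((1-\varepsilon)\frac{\log n}{\kappa}\Bigr)\to1,\qquad d_{\rm full}\Bigl((1+\varepsilon)\frac{\log n}{\kappa}\Bigr)\to0.
$$
At the second time, $\mathrm{KL}(\mu_t\|\pi)\to0$ as well.

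The rate $2\gamma$ belongs to $\tau(x\,gxg^{-1})$, the overlap of the two trivializations of the momentum. By Lemma 3.1, it is the bottleneck for small $\gamma$, whereas $\kappa=\lambda$ for $\gamma\ge\gamma_c$.

### 3.3 The observed endpoint law

**Theorem 3.3 (Observed profile).** Fix $\gamma,\varepsilon>0$ and an integer $k_0\ge1$ with $(k_0+1)\lambda\varepsilon>1$. Put $b_k=n\,m_k(T)$. Uniformly for $T\ge\varepsilon\log n$,
$$
d_{\rm obs}(T)=\operatorname{erf}\Biggl(\frac12\sqrt{\sum_{k=1}^{k_0}\frac{b_k^2}{k}}\Biggr)+o(1). \tag{3.2}
$$
If in addition $T=O(\log n)$ and $\max_{k\le k_0}|b_k|\le\log n$, then $\mathrm{KL}(\nu_T\|\nu^\Psi)\to0$, where
$$
\nu^\Psi\propto e^{\Psi}\nu,\qquad \Psi(g)=\sum_{k=1}^{k_0}\frac{2b_k}{k}\operatorname{Re}\operatorname{tr}g^k. \tag{3.3}
$$

In this regime, (3.3) is an explicit non-Abelian substitute for the wrapped Gaussian kernel.

**Corollary 3.4 (Cutoff and revivals).** Put $t_*=\log n/\lambda$ and fix $\varepsilon\in(0,1/4)$.

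**(a)** For every $\gamma$, $\sup_{T\ge(1+\varepsilon)t_*}d_{\rm obs}(T)\to0$, and $d_{\rm obs}(T_n)\to1$ along some sequence $T_n\sim t_*$.

**(b)** If $\gamma\ge\gamma_c$, then $\inf_{T\le(1-\varepsilon)t_*}d_{\rm obs}(T)\to1$. Thus $g_T$ has a cutoff at $t_*$.

**(c)** Suppose that no leading zero is real, as holds for $\gamma\in(\gamma_0,\gamma_c)$. There is $\ell=\ell(\gamma)$ such that every interval of length $\ell$ in $[(\frac12+\varepsilon)t_*,(1-\varepsilon)t_*]$ contains a time with $d_{\rm obs}=o(1)$ and a time with $d_{\rm obs}=1-o(1)$.

Part (c) has no Abelian counterpart. On a torus, $\nu_T$ is a wrapped Gaussian of increasing variance, so its distance to Haar measure is monotone.

### 3.4 When the bridge is a diffusion model

Let $Q$ be the stationary law of (3.1) on $[0,T]$. Observe $\mathcal O_T=g$ and prescribe a data law $\rho$ with a continuous positive density. The exactly reversed diffusion model is
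$$P^{\rm rev}=\int Q(\,\cdot\mid g_T=y)\,\rho(dy).$$

**Theorem 3.5 (Bridge horizon).** Let $d=d_{\rm full}(T)$ if $\mathcal O_0=(g,x)$ and $\rho_0=\pi$. Let $d=d_{\rm obs}(T)$ if $\mathcal O_0=g$ and $\rho_0=\nu$. In both cases the bridge (1.2) exists, and
$$
d\ \le\ \sup_\rho\mathrm{TV}(P^{\rm SB},P^{\rm rev})\ \le\ 19\,d^{1/3}.
$$

Endpoint calibration therefore ceases to matter at $\log n/\kappa$ when the prior velocity is prescribed, and at $\log n/\lambda$ when it is latent. The ratio of these horizons diverges as $\gamma\to0$.

### 3.5 Finitely many moments control the score

The score of $\mu_t$ is a conjugation-equivariant matrix function. Proposition B.1 shows that every equivariant function of bounded energy is close to a combination of boundedly many words in $g,g^{-1},x$. One unit of time therefore contracts the score by an arbitrarily small factor, apart from its pairings with those words. Integration by parts turns these pairings into trace moments, whose decay can be computed. This gives Theorem 3.2.

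For Theorem 3.3, the full state may still be far from equilibrium. We expand the score to accuracy $o(1/n)$, integrate out the velocity, and apply eigenvalue rigidity.

## 4 Limitations and Future Work

The results concern $U(n)$, fixed friction and a Gaussian initial velocity. We have not treated $SO(n)$ or determined the cutoff window for the full state. Formula (3.2) holds for every friction, but we verify the hypothesis of Corollary 3.4(c) only on an interval below $\gamma_c$. We expect it to hold for all $\gamma<\gamma_c$. Learning and discretization errors are not considered.

## 5 Conclusions

On high-dimensional unitary groups, the memory of the kinetic reference process is governed by one family of Bessel zeros and one momentum overlap. Which of them sets the horizon depends on what is observed. Leaving the velocity latent can shorten the horizon by an arbitrarily large factor, and it can replace cutoff by repeated mixing and unmixing.

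## References

1. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
2. C.-F. Chen, J. Garza-Vargas, J. Tropp, R. van Handel. A new approach to strong convergence. arXiv:2405.16026.
3. A. Chiarini, G. Conforti, G. Greco, Z. Ren. Entropic turnpike estimates for the kinetic Schrödinger problem. *Electron. J. Probab.* 27, 2022.
4. J. Cotler, N. Hunter-Jones, J. Liu, B. Yoshida. Chaos, complexity, and random matrices. arXiv:1706.05400.
5. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.
6. P. Diaconis, M. Shahshahani. On the eigenvalues of random matrices. *J. Appl. Probab.* 31A, 1994.
7. H. Föllmer. Random fields and diffusion processes. *Lecture Notes in Math.* 1362, 1988.
8. U. Frisch, R. Bourret. Parastochastics. *J. Math. Phys.* 11, 1970.
9. G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge, 2010.
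10. A. Guillin, F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations* 253, 2012.
11. A. Guionnet, C. Mazza. Long time behaviour of the solution to non-linear Kraichnan equations. *Probab. Theory Related Fields* 131, 2005.
12. M. Halpern, C. Schwartz. The algebras of large N matrix mechanics. *Int. J. Mod. Phys. A* 14, 1999.
13. L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.
14. L. Kong, M. Tao. Convergence of kinetic Langevin Monte Carlo on Lie groups. COLT, 2024.
15. R. Kraichnan. Dynamics of nonlinear stochastic systems. *J. Math. Phys.* 2, 1961.
16. S. Lee, M. Ramil, I. Seo. Asymptotic stability and cut-off phenomenon for the underdamped Langevin dynamics. arXiv:2311.18263.
17. E. Meckes, M. Meckes. Spectral measures of powers of random matrices. arXiv:1210.2681.
18. P.-L. Méliot. The cut-off phenomenon for Brownian motions on symmetric spaces of compact type. arXiv:1210.0480.
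19. G. Mulcahy. Noising-denoising by large temperature Schrödinger bridges. arXiv:2608.25094.
20. M. Nutz. *Introduction to Entropic Optimal Transport.* Lecture notes, 2021.
21. F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
22. J. Salez. Cutoff for non-negatively curved diffusion processes. arXiv:2501.01304.
23. S. Zhang, M. Zhao, L. Ma. Schrödinger bridges on Lie group manifolds for probabilistic intrinsic generation. arXiv:2609.02196.
24. Y. Zhu, T. Chen, L. Kong, E. Theodorou, M. Tao. Trivialized momentum facilitates diffusion generative modeling on Lie groups. ICLR, 2025.
25. D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.* 104, 1991.

# Appendix

## A Technical Details Supporting the Main Text

### A.1 Conventions

Constants never depend on $n$. A time $t=t_n$ is *logarithmic* if $t/\log n$ stays in a compact subset of $(0,\infty)$. A statement proved for every such sequence holds uniformly on logarithmic intervals. An event is *overwhelming* if its complement has probability $O(n^{-p})$ for every $p$.

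For a matrix $A$, put $|A|^2=\tau(A^*A)$. Let $(e_a)$ be an orthonormal basis of the Hermitian matrices. Then
$$
\sum_ae_aAe_a=\tau(A)I,\qquad \sum_a\tau(e_aA)e_a=\frac A{n^2},\qquad \sum_ae_a\otimes[e_a,A]=\sum_a[A,e_a]\otimes e_a. \tag{A.1}
$$
For $x\sim\varphi$, the norm $\|x\|_{\rm op}$ tends to $2$ in every $L^p$. Its $L^p$ norm is at most $C(1+\sqrt{p/n})$, and it exceeds $3$ with probability at most $Ce^{-cn}$ [9].

Let $Y_h$, $E_h$ and $\partial_h$ be the derivatives along $e^{i\epsilon h}g$, $ge^{i\epsilon h}$ and $x+\epsilon h$, extended complex-linearly in $h$. The subscript $a$ means $h=e_a$. With $\delta_a=x_a-\partial_a$, the generator and its adjoint in $L^2(\pi)$ are
$$
L=\sum_a(x_aE_a-\gamma\delta_a\partial_a),\qquad L^*=\sum_a(-x_aE_a-\gamma\delta_a\partial_a).
$$
Their semigroups are $P_s$ and $P_s^*$. Both preserve *test functions*, meaning smooth functions whose derivatives of all orders grow polynomially in $x$.

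A matrix function is *equivariant* if $F(ugu^*,uxu^*)=uF(g,x)u^*$ for all unitary $u$. Write
$$
|\nabla F|^2=\sum_a\bigl(|Y_aF|^2+|\partial_aF|^2\bigr),\qquad \langle F,G\rangle_t=\int\tau(F^*G)\,d\mu_t,
$$
and let $\|\cdot\|_t$ denote $L^2(\mu_t)$ norms. Note that $\sum_a|E_aF|^2=\sum_a|Y_aF|^2$.

For $t>0$, the density $f_t=d\mu_t/d\pi$ is smooth and positive [13, 23]. Define the equivariant scores
$$
S_t=\sum_a(Y_a\log f_t)e_a,\qquad V_t=\sum_a(\partial_a\log f_t)e_a,\qquad Z_t=(S_t,V_t).
$$
The Fisher information in the group variable is $n^2\|S_t\|_t^2$.

For $r\le t$, put $\mathsf K_{t,r}h(X_t)=\mathbb E[h(X_r)\mid X_t]$. This operator is a contraction, and it is the adjoint of $P_{t-r}:L^2(\mu_t)\to L^2(\mu_r)$. On pairs, define
$$
\mathcal K_{t,r}(h^1,h^2)=\Bigl(\mathsf K_{t,r}h^1,\ e^{-\gamma(t-r)}\mathsf K_{t,r}h^2-\int_r^te^{-\gamma(t-u)}\mathsf K_{t,u}\bigl(g^{-1}(\mathsf K_{u,r}h^1)g\bigr)du\Bigr). \tag{A.2}
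$$
These operators satisfy $\mathcal K_{t,u}\mathcal K_{u,r}=\mathcal K_{t,r}$ and are uniformly bounded on every $L^p$. They preserve equivariance and commute with taking the traceless part $h^\circ=h-\tau(h)I$.

### A.2 Score and gradient estimates

**Lemma A.1.**

**(a)** For $t\ge r\ge1$, we have $Z_t=\mathcal K_{t,r}Z_r$. The $L^n(\mu_t)$ norm of $\|S_t\|_{\rm op}+\|V_t\|_{\rm op}$ is at most $C/\sqrt t$, and $\|Z_t-Z_t^\circ\|_t\le C/(n\sqrt t)$.

**(b)** For $s>0$, we have $|\nabla P_sG|^2\le C_s(1+\|x\|_{\rm op}^2)P_s|G|^2$.

**(c)** For every traceless equivariant pair $h$,
$$\|\mathcal K_{t,r}h\|_t\le Ce^{-c(t-r)}\|h\|_r+Ce^{-cn}\|h\|_{L^4(\mu_r)}.$$

*Proof.* Fix a Hermitian matrix $e$ and a smooth real function $\chi$ on $[0,t]$. The path $\exp(i\epsilon\chi(s)e)g_s$ has velocity $x_s+\epsilon\chi'(s)g_s^{-1}eg_s$. It solves (3.1) with $dW$ replaced by $dW+\epsilon h_s\,ds$, where
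$$
h_s=(2\gamma)^{-1/2}\bigl((\chi''+\gamma\chi')g_s^{-1}eg_s+i\chi'[g_s^{-1}eg_s,x_s]\bigr).
$$
Put $M(e)=\int_0^tn\operatorname{tr}(h_s\,dW_s)$. Since $h$ grows linearly in the Gaussian process $x$, Girsanov's theorem applies for small $\epsilon$. Differentiating at $\epsilon=0$ gives, conditionally on $X_0$,
$$
\mathbb E\bigl[(\chi(t)Y_e+\chi'(t)\partial_{g^{-1}eg})\Phi(X_t)\bigr]-(\chi(0)Y_e+\chi'(0)\partial_{g^{-1}eg})P_t\Phi(X_0)=\mathbb E[\Phi(X_t)M(e)]. \tag{A.3}
$$
We always take one of the four boundary values equal to $1$ and the others equal to $0$. If the nonzero value is $\chi(0)$ or $\chi(t)$, and $t\ge1$, we can arrange that $\int(\chi'^2+\chi''^2)\le C/t$.

(a) The matrix $M=\sum_aM(e_a)e_a$ equals
$$
(2\gamma)^{-1/2}\int_0^tg_s\bigl((\chi''+\gamma\chi')dW_s+i\chi'[x_s,dW_s]\bigr)g_s^{-1}.
$$
For a unit vector $v$, the quadratic variation of $v^*Mv$ is at most $Cn^{-1}\int(\chi'^2+\chi''^2)(1+\|x_s\|_{\rm op}^2)ds$. Apply the Burkholder–Davis–Gundy inequality in $L^n$, where its constant is $O(\sqrt n)$, and take a $1/4$-net of at most $9^{2n}$ unit vectors. This bounds the $L^n$ norm of $\|M\|_{\rm op}$ by $C(\int\chi'^2+\chi''^2)^{1/2}$. The $L^2$ norm of $n\tau(M)=M(I/n)$ obeys the same bound.

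The choice $\chi(t)=1$ gives $S_t=-\mathbb E[M\mid X_t]$, which proves the bounds for $S_t$. The choice $t=1$, $\chi'(1)=1$ gives $g(x-V_1)g^{-1}=\mathbb E[M\mid X_1]$, which proves them for $V_1$.

Next, $[L,Y_a]=0$ and $[L,\delta_a]=E_a-\gamma\delta_a$. Differentiate $\mathbb E[Y_aP_{t-u}\Phi(X_u)]$ and $\mathbb E[\delta_aP_{t-u}\Phi(X_u)]$ in $u$, and use $\sum_a(E_a\log f_u)e_a=g^{-1}S_ug$. This gives $Z_t=\mathcal K_{t,r}Z_r$. Formula (A.2) with $r=1$ then yields the bounds for $V_t$.

(b) For $e$ of unit length, the Itô isometry gives
$$\mathbb E[M(e)^2\mid X_0]\le C(1+\|x_0\|_{\rm op}^2)\int(\chi'^2+\chi''^2).$$
Use (A.3) with $\chi(0)=1$ and with $\chi'(0)=1$, and apply Cauchy–Schwarz to each entry of $G$. For the $Y$-derivatives and $s\ge1$, the resulting constant is $C/s$.

(c) The process $g_tx_tg_t^{-1}$ is an Ornstein–Uhlenbeck process driven by $\int g\,dW\,g^{-1}$. Hence the involution $\iota(g,x)=(g^{-1},-gxg^{-1})$ commutes with $P_s$. The fields $Y_a'F=(Y_a(F\circ\iota))\circ\iota$ therefore satisfy the same bound as $Y_a$.

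Equivariance means $(Y_a+Y_a')F=i[e_a,F]$. For traceless equivariant $G$ and $s\ge1$, (A.1) now gives
$$
2|P_sG|^2=\sum_a|[e_a,P_sG]|^2\le\frac Cs(1+\|x\|_{\rm op}^2)P_s|G|^2.
$$
For a large fixed $s$, duality yields $\|\mathsf K_{r+s,r}h\|_{r+s}\le\frac12\|h\|_r+\|h1_{\|x\|_{\rm op}>3}\|_r$. Iterate this bound and insert it in (A.2). ∎

### A.3 Trace moments

**Lemma A.2.** Consider a product of a fixed number of normalized traces of monomials of fixed degree in $g_s^{\pm1},x_s$, at arbitrary times $s\le t$. Its centered $L^p$ norm is at most $C_p\sqrt{1+t}/n$.

For each noncommutative polynomial $w$ in $g,g^{-1},x$, the limit $\tau_t(w)=\lim_n\mathbb E\tau(w(X_t))$ exists. For $t=O(\log n)$,
$$|\mathbb E\tau(w(X_t))-\tau_t(w)|\le C(\log n)^6/n^2.$$

*Proof.* A unit Cameron–Martin variation of $(x_0,W)$ changes $x_s$ by at most $C/n$ and $g_s$ by at most $C\sqrt t/n$, in the norm $|\cdot|$. The Gaussian $L^p$ Poincaré inequality gives the first claim.

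For the second, work in dimension $N$ and truncate the time-ordered series of each $g_t^{\pm1}$ at order $q\ge C'(1+t)$. Each remainder has operator norm at most $(\int_0^t\|x_s\|_{\rm op}ds)^q/q!$. For large $C'$ and $N\ge q$, Wick's formula therefore gives
$$\mathbb E\tau(w(X_t))=\Phi_q(N^{-2})+O(e^{-q}),$$
where $\Phi_q$ is a polynomial of degree at most $D=C''q\ge q$. Thus $\tau_t(w)$ exists and equals $\Phi_q(0)+O(e^{-q})$.

Put $N_0=4D^2$. The polynomial $\Phi_q$ is bounded by $C$ at the points $N^{-2}$ with $N\ge N_0$. These points are $N_0^{-3}$-dense in $[0,N_0^{-2}]$. On that interval, Markov's inequality for polynomials gives $\sup|\Phi_q'|\le2D^2N_0^2\sup|\Phi_q|$. Hence $\sup|\Phi_q|\le2C$ and $\sup|\Phi_q'|=O(q^6)$. Take $q$ to be a large multiple of $\log n$. ∎

Let $\tau_\infty$ be the corresponding limit under $\pi$. Under it, $g$ is a Haar unitary free from the semicircular element $x$ [25]. Let $U_l$ be the orthonormal polynomials of the semicircle law, so that $U_{-1}=0$, $U_0=1$ and $xU_l=U_{l+1}+U_{l-1}$. They satisfy
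$$\partial_hU_l(x)=\sum_{j<l}U_j(x)\,h\,U_{l-1-j}(x). \tag{A.4}$$

On sequences indexed by $l\ge0$, define
$$(Jv)_l=-\gamma lv_l+i(v_{l-1}+v_{l+1}),\qquad v_{-1}=0.$$
On each polynomially weighted $\ell^2$ space, $J$ is a bounded perturbation of its diagonal part. It therefore has compact resolvent and generates an analytic semigroup.

The sequence $i^lI_{l-z/\gamma}(2/\gamma)$ solves the recurrence $Jv=-zv$, apart from the boundary condition, and decays superexponentially. The Wronskian of two solutions has constant modulus, so every polynomially bounded solution is a multiple of this one. Imposing $v_{-1}=0$ shows that the spectrum is $-\mathcal Z$ on all these spaces. Consequently,
$$\|e^{tJ}\|\le C_\eta e^{-(\lambda-\eta)t}\qquad(\eta>0). \tag{A.5}$$

The *charge* of a monomial is its number of factors $g$ minus its number of factors $g^{-1}$.

**Lemma A.3.** Put $r_0=\kappa$ and $r_q=|q|\lambda$ for $q\ne0$. For a monomial $w$ of charge $q$ and every $\eta>0$,
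$$|\tau_t(w)-\tau_\infty(w)|\le Ce^{-(r_q-\eta)t}.$$

*Proof.* Fix signs $\epsilon_1,\dots,\epsilon_k$ with sum $q$, and put
$$u_{\mathbf l}(t)=(\tau_t-\tau_\infty)\bigl(g^{\epsilon_1}U_{l_1}(x)\cdots g^{\epsilon_k}U_{l_k}(x)\bigr).$$
We prove the bound for $u_{\mathbf l}$, with a constant growing polynomially in $\mathbf l$, by induction on $k$. For $k=0$ the difference vanishes, since $x_t$ is stationary. In general, $|u_{\mathbf l}|\le2\prod_j(l_j+1)$.

Apply $L$ to the trace. Expectations of products of traces factorize in the limit, by Lemma A.2 under $\mu_t$ and by concentration under $\pi$. Three kinds of terms arise.

- Transport multiplies $U_{l_j}$ by $i\sigma_jx$, where $\sigma_j=(\epsilon_j+\epsilon_{j+1})/2$ with cyclic indices.
- The Ornstein–Uhlenbeck operator acting within $U_{l_j}$ multiplies it by $-\gamma l_j$.
- Second derivatives acting on two different factors split the trace, by (A.1) and (A.4). Both new traces have fewer group letters, and their charges sum to $q$.

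The functional $\tau_\infty$ is a stationary solution of the same equations and vanishes on nonzero charges. Hence
$$u'=(J_1+\dots+J_k)u+R,$$
where $J_j$ acts on $l_j$ as $J$, as $\bar J$, or as multiplication by $-\gamma l_j$, according as $\sigma_j=1,-1,0$. By induction and $r_{q_1}+r_{q_2}\ge r_{q_1+q_2}$, the forcing $R$ satisfies the desired bound.

If $\sigma_j=l_j=0$ for some $j$, two group letters cancel and induction applies directly. The other coordinates form an invariant block of the linear part. If $q\ne0$, at least $|q|$ of the $\sigma_j$ are nonzero, because $\sum\sigma_j=q$. If $q=0$, at least two of them vanish, and each contributes damping at least $\gamma$. By (A.5), the block semigroup decays at every rate below $r_q$. Duhamel's formula in a polynomially weighted $\ell^2$ space completes the induction. ∎

### A.4 A logarithmic Sobolev inequality

**Lemma A.4.** If $\operatorname{Hess}\Psi\le1/4$ on $U(n)$, then $\nu^\Psi\propto e^\Psi\nu$ satisfies a logarithmic Sobolev inequality with an absolute constant.

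*Proof.* The local isometry $(\theta,u)\mapsto e^{i\theta/n}u$ sends the uniform law on $[0,2\pi]\times SU(n)$ to $\nu$ [17, Lemma 16]. In our metric, $SU(n)$ has Ricci curvature $1/2$. Multiply the lifted density by $e^{-\theta^2/2}$ and apply the Bakry–Émery criterion on this convex product. Then remove the bounded factor by the Holley–Stroock principle [1]. ∎

## B Theoretical Proofs

### B.1 Proof of Lemma 3.1

We use the identity
$$I_{-s}(b)=I_s(b)+\tfrac2\pi\sin(\pi s)K_s(b). \tag{B.1}$$

(a) Since $I_s(b)/K_s(b)\to0$ as $s\to\infty$, (B.1) shows that $\mathcal Z$ is nonempty. A unit vector $v\in\ell^2$ with $Jv=-zv$ satisfies
$$\operatorname{Re}z=\gamma\sum_l l|v_l|^2>0,\qquad |\operatorname{Im}z|\le2.$$
Thus $\lambda>0$ is attained, by finitely many zeros. Suppose that $\lambda/\gamma$ stayed bounded along a sequence $\gamma\to0$. The leading eigenvectors would be precompact in $\ell^2$. A limit would be an eigenvector of $v\mapsto(v_{l-1}+v_{l+1})_l$, which has none.

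(b) The case $k=1$ in the proof of Lemma A.3 gives $m(t)=(e^{tJ})_{00}$. Solving the resolvent equation with the Bessel sequence gives $\widehat m$. Its numerator and denominator have no common zero, by the Bessel recurrence. Every leading zero therefore contributes to the spectral expansion of $m$. The terms carrying the highest power of $t$ form $\Theta$, and a constant term can come only from a real zero.

(c) For $s\in[1,2]$, the ratio $I_s(b)/K_s(b)$ increases strictly from $0$ to $\infty$ with $b$. By (B.1), $\min_{s\in[1,2]}I_{-s}(b)/K_s(b)$ increases strictly and vanishes at a unique point $b=2/\gamma_c$. This proves the first assertion. It also shows that $I_{-1-z/\gamma}(2/\gamma)<0$ for some $z\in(0,\gamma)$ when $\gamma>\gamma_c$.

The Bessel recurrence gives $\widehat m(s)(s+\widehat m(s+\gamma))=1$, that is,
$$m'(t)=-\int_0^te^{-\gamma u}m(u)m(t-u)\,du.$$
For $z>0$, we claim that
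$$\int_0^\infty e^{-(\gamma-z)u}|m(u)|\,du\le z\quad\Longrightarrow\quad m(t)\ge e^{-zt}\ \text{ for all }t. \tag{B.2}$$
Indeed, $y=e^{zt}m$ satisfies $y'=zy-\int_0^te^{-(\gamma-z)u}m(u)y(t-u)du$, and $y'(0)>0$. At a first zero of $y'$, the right side would be strictly positive. So $y$ is increasing.

The set of $\gamma>\gamma_c$ for which $m\ge0$ is closed in $(\gamma_c,\infty)$. It contains all large $\gamma$, by (B.2) with $z=1$ and $|m|\le1$. It is also open. To see this, note that
$$\widehat m(\gamma-z)-z=I_{-1-z/\gamma}(2/\gamma)/I_{-z/\gamma}(2/\gamma)$$
is negative for some $z\in(0,\gamma)$. The hypothesis of (B.2) then holds strictly, and it persists for nearby frictions by dominated convergence.

Hence $m\ge0$ for all $\gamma\ge\gamma_c$. The Laplace transform of a nonnegative function is singular at its abscissa of convergence, so $\lambda\in\mathcal Z\cap(0,\gamma)$. Apply (B.2) with $z=\lambda$.

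(d) For $\gamma<\gamma_c$, part (c) and (B.1) exclude real zeros in $(0,2\gamma]$. Since $\lambda(\gamma_c)<\gamma_c$, Hurwitz's theorem gives $\lambda(\gamma)<2\gamma$ near $\gamma_c$. ∎

### B.2 Approximation of equivariant functions by words

A *reduced word* $\omega$ is a string in $g,g^{-1},x$ in which $g$ and $g^{-1}$ are never adjacent. Its length is $|\omega|$. Let $w_\omega$ be the polynomial obtained by replacing each maximal block $x^l$ by $U_l(x)$. By freeness, these polynomials are orthonormal under $\tau_\infty$. Define, pointwise,
$$\Pi_kF=\sum_{|\omega|<k}\tau(w_\omega^*F)\,w_\omega.$$

Call a sequence of equivariant test functions *admissible* if $|F|+|\nabla F|$ is bounded in $L^2(\mu_t)$ and is bounded by a power of $n$ in some $L^p(\mu_t)$ with $p>2$. Multiplication by a fixed polynomial preserves admissibility.

**Proposition B.1.** For logarithmic $t$, admissible $F$ and fixed $k$,
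$$\|F-\Pi_kF\|_t^2\le\frac2k\|\nabla F\|_t^2+o(1).$$

*Proof.* We drop the subscript $t$ and write $\approx$ for equality up to $o(1)$, in $L^2$ for functions. By Lemmas A.1–A.3, the following hold on an overwhelming event:

- $\|x\|_{\rm op}\le3$;
- $\|S\|_{\rm op}+\|V\|_{\rm op}=o(1)$;
- each of the finitely many polynomial traces used below is within $o(1)$ of its value under $\tau_\infty$.

By admissibility and Hölder's inequality, the complement contributes $o(1)$ to every integral below.

**1. Three first-order operators.** Put
$$D_+H=-i\sum_ae_aY_aH,\qquad D_-H=i\sum_ae_aE_aH,\qquad D_0H=\sum_ae_a\partial_aH.$$
The Leibniz rule gives $D_-H=H-g^{-1}D_+(gH)$. Equivariance gives
$$Y_aH-E_aH+\partial_{i[e_a,x]}H=i[e_a,H].$$
Multiply by $-ie_a$, sum over $a$, and use (A.1). We obtain the exact identity
$$D_0(xH)-xD_0H=D_+H+D_-H+\tau(H)I. \tag{B.3}$$

By (A.1) and (A.4), each of these operators sends $w_\omega$ to a signed sum of terms $\tau(w')w''$, where $w'$ corresponds to a prefix of $\omega$. Only the empty prefix survives in the limit. Thus, up to $o(1)$ in operator norm on the overwhelming event:

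- $D_\pm w_\omega$ equals $w_\omega$ if $\omega$ begins with $g^{\pm1}$, and is zero otherwise;
- $D_0w_\omega$ equals $w_{\omega'}$ if $\omega=x\omega'$, and is zero otherwise.

**2. Integration by parts.** For admissible $G,H$, we claim that
$$\langle G,D_0H\rangle+\langle D_0G,H\rangle\approx\langle G,xH\rangle, \tag{B.4}$$
$$\|D_0H\|^2\approx\langle H,H+xD_0H-D_0(xH)\rangle,\qquad \|D_+H\|^2\approx\langle H,D_+H\rangle. \tag{B.5}$$
The error in (B.4) is exactly $-\langle G,VH\rangle$.

For (B.5), note that (A.1) gives, for any matrices $A_a$,
$$\sum_b\Bigl|\sum_ae_ae_bA_a\Bigr|^2=n^{-2}\sum_a|A_a|^2.$$
Consequently,
$$\Bigl|\sum_{a,b}\tau(A_b^*e_ae_bA_a)\Bigr|\le\frac1n\sum_a|A_a|^2. \tag{B.6}$$
Also, the maps $T_B:(A_a)\mapsto\sum_ae_aB^*A_a$ satisfy
$$T_BT_{B'}^*=\tau(B^*B')\,\mathrm{Id}. \tag{B.7}$$

Now take the trace of
$$
\partial_aH^*e_ae_b\partial_bH=\partial_bH^*e_ae_b\partial_aH+\partial_a(H^*e_ae_b\partial_bH)-\partial_b(H^*e_ae_b\partial_aH),
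$$
sum over $a,b$, and integrate against $\mu_t$. The left side is $\|D_0H\|^2$. The first term on the right is $O(1/n)$ by (B.6). The other two give
$$\Bigl\langle H,(x-V)D_0H-\sum_ae_a(x-V)\partial_aH\Bigr\rangle.$$
The terms containing $V$ are $o(1)$ by (B.7). This proves the first part of (B.5).

Repeat the computation with $Y$ in place of $\partial$. The total derivatives now produce only terms containing $S$, which are $o(1)$. There is one additional term, $-\langle H,\sum e_ae_b[Y_a,Y_b]H\rangle$. Since $[Y_a,Y_b]=Y_{-i[e_a,e_b]}$, (A.1) gives
$$-\sum_{a,b}e_ae_b[Y_a,Y_b]H=-i\sum_b(e_b-\tau(e_b))Y_bH\approx D_+H.$$
This proves the second part of (B.5).

Applying that part to $gH$ gives
$$\|D_-H\|^2\approx\langle H,D_-H\rangle\approx\|H\|^2-\|D_+(gH)\|^2. \tag{B.8}$$
Combining (B.3), (B.5) and (B.8), we obtain
$$\|H\|^2\approx\|\tau(H)\|^2+\|D_+H\|^2+\|D_-H\|^2+\|D_0H\|^2. \tag{B.9}$$

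**3. A flow on the tree of words.** Set $B_\varnothing=F$. Whenever the extended word is reduced, set
$$
B_{\omega g}=-i\sum_ae_aw_\omega^*Y_aF,\qquad B_{\omega g^{-1}}=i\sum_ae_aw_\omega^*E_aF,\qquad B_{\omega x}=\sum_ae_aw_\omega^*\partial_aF.
$$
We show that
$$\|B_\omega\|^2\approx\|\tau(w_\omega^*F)\|^2+\sum_{s:\ \omega s\text{ reduced}}\|B_{\omega s}\|^2. \tag{B.10}$$
For the empty word, this is (B.9).

Suppose that $\omega$ ends in $g$, and put $H=w_\omega^*F$. The Leibniz rule and Step 1 give
$$B_\omega\approx D_+(gH),\qquad B_{\omega g}\approx D_+H,\qquad B_{\omega x}\approx D_0H.$$
Then (B.10) follows from (B.8) and (B.9). If $\omega$ ends in $g^{-1}$, then $B_\omega\approx D_-(g^{-1}H)$, and the same two identities apply.

Finally, suppose that $\omega=\omega'x^l$, where $l\ge1$ and $\omega'$ does not end in $x$. Put $h_j=U_j(x)w_{\omega'}^*F$ and $\beta_j=\operatorname{Re}\langle h_{j-1},D_0h_j\rangle$. Step 1 gives
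$$B_\omega\approx D_0h_{l-1}-h_{l-2},\qquad B_{\omega x}\approx D_0h_l-h_{l-1},\qquad B_{\omega g^{\pm1}}\approx D_\pm h_l.$$
Using $xh_{l-1}=h_l+h_{l-2}$ in (B.5), and then (B.4), we find
$$\|D_0h_{l-1}\|^2\approx\|h_{l-1}\|^2+\|h_l\|^2-\|h_{l-2}\|^2-2\beta_l+2\beta_{l-1}.$$
Therefore
$$\|B_\omega\|^2\approx\|h_{l-1}\|^2+\|h_l\|^2-2\beta_l\approx\|B_{\omega x}\|^2+\|h_l\|^2-\|D_0h_l\|^2.$$
Applying (B.9) to $h_l$ proves (B.10).

**4. The energy bound.** Put $A_j=\sum_{|\omega|=j}\|B_\omega\|^2$. By (B.10) and the approximate orthonormality of the words,
$$A_j\approx\|F\|^2-\sum_{|\omega|<j}\|\tau(w_\omega^*F)\|^2\approx\|F-\Pi_jF\|^2.$$
In particular, $A_j$ is non-increasing up to $o(1)$. By (B.7), the map $(T_{w_\omega})_{|\omega|<k}$ has norm $1+o(1)$ on the overwhelming event. Apply it to $(Y_aF)$, $(E_aF)$ and $(\partial_aF)$. This gives $\sum_{j=1}^kA_j\le2\|\nabla F\|^2+o(1)$, and the proposition follows. ∎

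Let $\Lambda_k(h)$ be the supremum of $|\langle h,cw_\omega\rangle_t|$ over $|\omega|<k$ and scalar test functions $c$ with $\|c\|_t^2+\|\nabla c\|_t^2\le1$.

**Corollary B.2.** For all $s,\delta>0$ there are $k,C$ with the following property. If $t$ is logarithmic and $h$ is equivariant and bounded in $L^4(\mu_t)$, then, for large $n$,
$$\|\mathsf K_{t+s,t}h\|_{t+s}\le\delta\|h\|_t+C\Lambda_k(h)+n^{-2}.$$

*Proof.* We may assume that the left side exceeds $n^{-2}$. Normalize $\mathsf K_{t+s,t}h$ in $L^2$; its $L^4$ norm is then $O(n^2)$. Approximate it within $1/2$ in $L^4$ by a smooth compactly supported equivariant function $G$.

By Lemma A.1(b), $F=P_sG$ is admissible, with energy bounded in terms of $s$. Moreover,
$$\|\mathsf K_{t+s,t}h\|_{t+s}\le2|\langle h,F\rangle_t|.$$
Split $F$ into $F-\Pi_kF$ and $\Pi_kF$. Proposition B.1 controls the first part. The coefficients $\tau(w_\omega^*F)$ of the second have bounded Sobolev norms. ∎

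We record the pairings of the score with words. Integration by parts gives
$$\langle S_t,cw\rangle_t=-i\,\mathbb E[c\,\tau(D_+w)]-\sum_a\mathbb E[Y_ac\ \tau(e_aw)], \tag{B.11}$$
$$\langle V_t,cw\rangle_t=\mathbb E[c\,\tau(xw-D_0w)]-\sum_a\mathbb E[\partial_ac\ \tau(e_aw)].$$
Here $\sum_a|\tau(e_aw)|^2=|w|^2/n^2$. If $c$ is centered, the first terms are covariances with polynomials in traces. For centered $c$ of bounded Sobolev norm, Lemma A.2 therefore yields
$$|\langle S_t,cw\rangle_t|+|\langle V_t,cw\rangle_t|\le C\sqrt{\log n}/n. \tag{B.12}$$

### B.3 Proof of Theorem 3.2

**Upper bound.** Fix a small $\eta>0$. Every term of $\tau(D_+w_\omega)$ contains the trace of a nonempty reduced word, and $\tau_\infty$ vanishes on such words. Split $c$ into its mean and its centered part. Then (B.11), (B.12) and Lemmas A.2–A.3 give
$$\Lambda_k(S_t)\le Ce^{-(\kappa-\eta)t}+C\sqrt{\log n}/n.$$
Corollary B.2 with $\delta=e^{-\kappa}$ yields, uniformly on logarithmic intervals,
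$$\|S_{t+1}\|_{t+1}\le e^{-\kappa}\|S_t\|_t+Ce^{-(\kappa-\eta)t}+C\sqrt{\log n}/n.$$
Iterate from time $\eta\log n$. At time $(\eta+(\kappa-\eta)^{-1})\log n$, we get $\|S_t\|_t\le C\sqrt{\log n}/n$. After a further time $\eta\log n$, parts (a) and (c) of Lemma A.1 give $n\|S_t\|_t\to0$.

The velocity marginal of $\mu_t$ is exactly $\varphi$. Applying Lemma A.4 conditionally on $x$ gives
$$\mathrm{KL}(\mu_t\|\pi)\le Cn^2\|S_t\|_t^2\to0.$$
Relative entropy is non-increasing in time and $\eta$ is arbitrary. Pinsker's inequality completes the upper bound.

**Lower bound.** Let $t=(1-\varepsilon)\log n/\kappa$. Under $\pi$, both $\tau(g)$ and $\tau(xgxg^{-1})$ are $O(1/n)$ in $L^2$. Under $\mu_t$, their standard deviations are $O(\sqrt{\log n}/n)$.

If $\kappa=2\gamma$, use the identity
$$L\,\tau(xgxg^{-1})=-2\gamma\,\tau(xgxg^{-1})+2\gamma|\tau(g)|^2.$$
It shows that the mean overlap is at least $e^{-2\gamma t}=n^{-1+\varepsilon}$. Chebyshev's inequality gives $d_{\rm full}(t)\to1$.

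If $\kappa=\lambda$, then Lemma 3.1(b) and almost periodicity give $t'\in[t,t+C]$ with $|m(t')|\ge cn^{-1+\varepsilon}$. By Lemma A.2 and Chebyshev's inequality, $d_{\rm full}(t)\ge d_{\rm full}(t')\to1$. ∎

### B.4 Proof of Theorem 3.3

We argue along subsequences. If $T/\log n\to\infty$, both sides of (3.2) vanish by Theorem 3.2 and Lemma A.3. If $T$ is logarithmic and some $|b_k|>\log n$, both sides tend to $1$, by Lemma A.2 and Chebyshev's inequality.

Assume from now on that $T$ is logarithmic and that $|b_k|\le\log n$ for $k\le k_0$. Lemma A.3 gives $nm_k(T)\to0$ for each fixed $k>k_0$. By Lemma A.1, there is $\theta\in(0,1/4)$ such that
$$\|Z_t\|_t\le n^{-2\theta}\qquad(T/4\le t\le T). \tag{B.13}$$

**1. Regular functions.** Call a family of smooth equivariant functions $p$ *regular of size $b$* if it has the following two properties, uniformly in its time parameters.

- The map $\alpha\mapsto p(e^{i\alpha}g,x)$ is a trigonometric polynomial of degree bounded independently of $n$.
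- For each $k\ge0$ there is $C$ such that, for all $\Delta_j\in\{Y_{h_j},\partial_{h_j}\}$,
$$\|\Delta_1\cdots\Delta_kp\|_{\rm op}\le b(\log n)^C(1+\|x\|_{\rm op})^C\prod_j\|h_j\|_{\rm op}.$$
The same bound holds when the norm on the left and the norm of any one $h_j$ are both replaced by $|\cdot|$.

Fixed polynomials and their traceless parts are regular of size $1$. Conjugation by $g$ preserves regularity and size, as does summation or integration over a time range of length $O(\log n)$. If $p,p'$ have sizes $b,b'$, the Leibniz rule shows that $\partial_{p'}p$ is regular of size $bb'$.

The operators $P_s^*$ also preserve regularity and size, uniformly in $s$. To see this, differentiate the flow with the noise fixed. The field $Y_h$ is unchanged, while $\partial_h$ becomes
$$e^{-\gamma s}\partial_h+Y_{h'},\qquad h'=-\int_0^se^{-\gamma u}g_uhg_u^{-1}\,du.$$
Repeated differentiation produces directions that are products of unitaries and the $h_j$, with each $h_j$ occurring once overall. They are integrated against measures of mass bounded independently of $s$. Both derivative bounds follow. The same argument applies to the Ornstein–Uhlenbeck semigroup $O_s$ generated by $-\sum_a\delta_a\partial_a$.

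**2. Extracting finitely many words.** Let $[r_0,r_1]\subset[T/4,T]$ have length at least a fixed multiple of $\log n$. We construct regular pairs $q_j$ of size $n^{-2\theta}$, indexed by integers in the first half of this interval, such that
$$\Bigl\|Z_t-\sum_j\mathcal K_{t,j}q_j\Bigr\|_t=o(1/n)\qquad(r_1\le t\le T). \tag{B.14}$$

Start with $R_j=Z_j^\circ$ at $j=\lceil r_0\rceil$. Let $q_j$ be the componentwise orthogonal projection of $R_j$, in $L^2(\mu_j)$, on the span of the $w_\omega^\circ$ with $0<|\omega|<k$. Put $R_{j+1}=\mathcal K_{j+1,j}(R_j-q_j)$. The Gram matrix of these words tends to the identity, so the coefficients of $q_j$ are $O(\|R_j\|_j)$.

Assume inductively that $\|R_i\|_i\le n^{-2\theta}$ for $i\le j$. Then
$$h:=R_j-q_j=Z_j^\circ-\sum_{i\le j}\mathcal K_{j,i}q_i$$
is bounded in $L^4$. Its components are traceless and orthogonal to every $w_\omega$ with $|\omega|<k$. Only centered functions $c$ therefore contribute to $\Lambda_k$.

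For such $c$, the contribution of $Z_j^\circ$ is $O(\sqrt{\log n}/n)$, by (B.12) and Lemma A.1(a). By the Markov property, the contribution of $\mathcal K_{j,i}q_i$ is a combination, of bounded total weight, of covariances of $c(X_j)$ with
$$\tau\bigl(q_i(X_i)^*w_\omega(X_j)\bigr)\quad\text{and}\quad\tau\bigl(g_u^{-1}q_i(X_i)^*g_uw_\omega(X_j)\bigr),$$
taken componentwise. By Lemma A.2, it is $O(n^{-2\theta}\sqrt{\log n}/n)$. Thus both components of $h$ have $\Lambda_k=O(\sqrt{\log n}/n)$.

For $0<s\le1$, formula (A.2) gives
$$\|\mathcal K_{j+1,j}h\|\le s\|h^1\|+2\|\mathsf K_{j+s,j}h^1\|+\|\mathsf K_{j+s,j}h^2\|.$$
Given $\delta\in(0,1/2)$, choose $s$ small and then choose $k$ by Corollary B.2. We obtain
$$\|R_{j+1}\|_{j+1}\le\delta\|R_j\|_j+C\sqrt{\log n}/n.$$
This closes the induction.

For small enough $\delta$, the remainder is $O(\sqrt{\log n}/n)$ at the midpoint of $[r_0,r_1]$. During the second half, Lemma A.1(c) reduces it to $o(1/n)$. The scalar part of $Z_t$ is $o(1/n)$ by Lemma A.1(a). This proves (B.14).

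**3. The score is regular up to $o(1/n)$.** For test functions $q,\Phi$, differentiate $\mathbb E[(P^*_{u-r}q)(P_{t-u}\Phi)(X_u)]$ in $u$ and integrate by parts in $x$. This gives
$$\mathsf K_{t,r}q=P^*_{t-r}q+2\gamma\int_r^t\mathsf K_{t,u}\bigl(\partial_{V_u}P^*_{u-r}q\bigr)\,du. \tag{B.15}$$

Suppose that, throughout $[r_0,T]$, the score $Z_u$ is within $\varrho\ge1/n$ in $L^2(\mu_u)$ of a regular pair of size $n^{-2\theta}$. Let $q$ be regular of size $b$, and let $r\ge r_0$. In (B.15), replace $V_u$ by its regular approximation. The error is at most $b(\log n)^C\varrho$, since the event $\|x\|_{\rm op}>3$ has exponentially small probability. The new argument of $\mathsf K_{t,u}$ is regular of size $bn^{-2\theta}$.

Repeat this substitution $\lceil1/\theta\rceil$ times and discard the last term. It follows that $\mathsf K_{t,r}q$ is within $b(\log n)^C\varrho$ of a regular function of size $b$. By (A.2), the same holds for $\mathcal K_{t,r}$.

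Insert this in (B.14). On $[r_1,T]$, the score is now within $n^{-\theta}\varrho+o(1/n)$ of a regular pair of size $n^{-2\theta}$. By (B.13), we may start with the zero approximation and $\varrho=n^{-2\theta}$. Divide $[T/4,T]$ into $\lceil1/\theta\rceil+1$ equal intervals and apply this improvement on each. We obtain a regular pair $(p^1,p^2)$ of size $n^{-2\theta}$ with
$$\|Z_T-(p^1,p^2)\|_T=o(1/n). \tag{B.16}$$

**4. Integrating out the velocity.** The score of $\nu_T$ is $\bar S=\mathbb E[S_T\mid g_T]$. For regular $q$, put
$$\bar q(g)=\int q(g,x)\,\varphi(dx),\qquad \tilde q=\int_0^\infty(O_sq-\bar q)\,ds.$$
Then $q-\bar q=\sum_a\delta_a\partial_a\tilde q$, so
$$\mathbb E[q(X_T)\mid g_T]=\bar q(g_T)+\mathbb E[\partial_{V_T}\tilde q(X_T)\mid g_T].$$
Since $\partial_hO_s=e^{-s}O_s\partial_h$, the function $\partial_{p^2}\tilde q$ is regular, with size smaller than that of $q$ by a factor $n^{-2\theta}$. Start with $q=p^1$, use (B.16), and iterate as in Step 3. This gives a regular function $p$ of $g$ alone, of size $n^{-2\theta}$, such that
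$$\|\bar S-p\|_T=o(1/n).$$

**5. Rigidity.** Let $\zeta=e^{2\pi i/n}$ and $g_\circ=\operatorname{diag}(\zeta^j)_{j=1}^n$. Let $\mathcal C$ be the conjugacy class of $g_\circ$. Decompose $p=\sum_{|k|\le k_1}p_k$, where $p_k(e^{i\alpha}g)=e^{ik\alpha}p_k(g)$ and $k_1\ge k_0$ is independent of $n$.

By equivariance, $p_k(g_\circ)$ is diagonal. A cyclic permutation conjugates $g_\circ$ to $\zeta g_\circ$, so successive diagonal entries differ by the factor $\zeta^k$. Hence
$$p(g)=\sum_{|k|\le k_1}c_kg^k\quad\text{on }\mathcal C,\qquad |c_k|\le\sup\|p\|_{\rm op}.$$
Both sides, as functions on $U(n)$, are $n^{-\theta}$-Lipschitz for the norm $|\cdot|$.

Under $\nu$, the ordered eigenangles satisfy $\mathbb E|\vartheta_j-2\pi j/n|^2\le C\log n/n^2$ [17, proof of Theorem 11]. By Lemma A.4 and the Otto–Villani theorem [21], the quadratic Wasserstein distance between $\nu_T$ and $\nu$, for the norm $|\cdot|$, is at most $C\|\bar S\|_T$. Thus the distance from $g_T$ to $\mathcal C$ has $L^2$ norm at most $C(\|\bar S\|_T+\sqrt{\log n}/n)$. Therefore
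$$\Bigl\|\bar S-\sum_kc_kg^k\Bigr\|_T\le Cn^{-\theta}\|\bar S\|_T+o(1/n). \tag{B.17}$$

For fixed $k\ge1$, (B.11) and Lemma A.2 give
$$\langle\bar S,g^k\rangle_T=-i\sum_{j=0}^{k-1}\mathbb E[\tau(g_T^j)\tau(g_T^{k-j})]=-im_k(T)+o(1/n).$$
Negative powers give the complex conjugates, and $\langle\bar S,I\rangle_T=0$. The Gram matrix of the powers $g^k$, $|k|\le k_1$, is $\mathrm{Id}+O(\log n/n)$. The projection of $\bar S$ on their span is therefore within $o(1/n)$ of
$$S^\Psi=\sum_{k=1}^{k_0}im_k(T)(g^k-g^{-k})=\sum_a(Y_a\Psi)e_a.$$
Now (B.17) gives first $\|\bar S\|_T=O(\log n/n)$, and then $\|\bar S-S^\Psi\|_T=o(1/n)$.

**6. The profile.** The Fisher information of $\nu_T$ relative to $\nu^\Psi$ equals $n^2\|\bar S-S^\Psi\|_T^2$, which tends to zero. Also,
$$\operatorname{Hess}\Psi\le2\sum_{k\le k_0}k|m_k(T)|=o(1).$$
Lemma A.4 gives $\mathrm{KL}(\nu_T\|\nu^\Psi)\to0$.

It remains to compute $\mathrm{TV}(\nu^\Psi,\nu)$. Under $\nu$, the variables $\operatorname{tr}g^k/\sqrt k$ converge to independent standard complex Gaussians [6]. If the $b_k$ converge, then $\Psi$ converges to a centered Gaussian of variance $\sigma^2=\lim2\sum b_k^2/k$. The variables $e^\Psi$ are uniformly integrable, by Lemma A.4 and Herbst's argument. Hence
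$$\mathrm{TV}(\nu^\Psi,\nu)\to\operatorname{erf}\bigl(\sigma/(2\sqrt2)\bigr).$$

Finally, $\mathrm{TV}(\nu^{s\Psi},\nu)$ is non-decreasing in $s\ge0$, because tilting increases the probability of every upper level set of $\Psi$. If $\sum b_k^2\to\infty$, comparison with bounded tilts shows that the distance tends to $1$. This proves (3.2). ∎

### B.5 Proof of Corollary 3.4

For $T\ge(\frac12+\varepsilon)t_*$, we may take $k_0=1$ in Theorem 3.3. Thus
$$d_{\rm obs}(T)=\operatorname{erf}\bigl(n|m(T)|/2\bigr)+o(1).$$
Part (a) follows from Lemma 3.1(b) and the almost periodicity of $\Theta$.

For (b), Lemma 3.1(c) gives $m(T)\ge n^{-1+\varepsilon}$ for all $T\le(1-\varepsilon)t_*$. Apply Lemma A.2 and Chebyshev's inequality.

In (c), $\Theta$ is nonzero, almost periodic and of mean zero. There are therefore $c,\ell>0$ such that it takes a value above $c$ and a value below $-c$ in every interval of length $\ell$. Every sufficiently late interval of that length contains a zero of $m$ and a point with $|m(T)|\ge\frac c2e^{-\lambda T}$. The displayed formula gives both conclusions. ∎

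### B.6 Proof of Theorem 3.5

Time reversal combined with $x\mapsto-x$ preserves $Q$. Given $g_T=y$, the pair $(y^{-1}g_0,-x_0)$ therefore has law $\mu_T$. Hence the observed endpoint law of $P^{\rm rev}$ is $k\cdot(\rho_0\otimes\rho)$, where $k>0$ and
$$\int|k(\cdot,y)-1|\,d\rho_0=2d\qquad\text{for every }y.$$

**Existence.** Use the path perturbation from Lemma A.1 with $\epsilon=1$ and $\chi(T)=1$. The relative entropy of a Brownian motion with adapted drift is at most the expected drift energy [7]. Thus the left translates of $\mu_T$ have uniformly bounded entropy relative to $\mu_T$, for fixed $n$ and $T$. Their Haar average is $\pi$, so $\mathrm{KL}(\pi\|\mu_T)<\infty$ by convexity.

The product coupling therefore has finite cost. When the reference endpoint law is equivalent to the product of the prescribed marginals and the cost is finite, the minimizer exists and has a product density relative to the reference ([5]; [20, Theorem 2.1]). So the endpoint law of $P^{\rm SB}$ has the form
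$$\Gamma=a(y_0)b(y)k(y_0,y)\cdot(\rho_0\otimes\rho).$$
Both path laws have the conditional laws of $Q$ given the observed endpoints. It suffices to compare their endpoint laws.

**Upper bound.** Put $\eta=d^{1/3}$. We may assume that $0<\eta\le1/4$. Choose $a_*$ with $\rho_0(a>a_*)\le\eta\le\rho_0(a\ge a_*)$, and choose $b_*$ in the same way under $\rho$. Then
$$1\ge\Gamma(a\ge a_*,\,b\ge b_*)\ge a_*b_*(\eta^2-2d),$$
so $a_*b_*\le2/\eta^2$.

The rectangle $\mathcal E=\{a\le a_*\}\times\{b\le b_*\}$ has $\Gamma$-mass at least $1-2\eta$. Hence $\Gamma$ is within $2\eta+4d/\eta^2=6\eta$, in $L^1$, of the product measure $ab1_{\mathcal E}\cdot(\rho_0\otimes\rho)$. After normalizing that measure, the distance is at most $12\eta$, and each of its marginals is within $12\eta$ of the prescribed one. Therefore $\mathrm{TV}(\Gamma,\rho_0\otimes\rho)\le18\eta$, and
$$\mathrm{TV}(P^{\rm SB},P^{\rm rev})\le18\eta+d\le19d^{1/3}.$$

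**Lower bound.** Let $\rho$ converge weakly to $\delta_I$. The observed initial law of $P^{\rm rev}$ converges to the velocity flip of $\mu_T$ in the first case, and to $\nu_T$ in the second. The observed initial law of $P^{\rm SB}$ is always $\rho_0$. Lower semicontinuity of total variation gives $\sup_\rho\mathrm{TV}(P^{\rm SB},P^{\rm rev})\ge d$. ∎
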